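# Nearly Tight Lower Bounds for Conic Reformulations of Distributionally Robust Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard reformulation of a distributionally robust expectation constraint contains one copy of the ambiguity set for each affine piece of the loss, and smooth losses are first replaced with piecewise affine ones. We prove nearly matching lower bounds, in the worst case over ambiguity sets, for all linear, conic-quadratic and semidefinite formulations. We consider losses $U(Xz)$, where $U$ is any non-affine Lipschitz convex function on $[-1,1]^k$ and the decision $X$ is a matrix. The ambiguity sets prescribe the mean and a polytopic support described by $s$ inequalities. Suppose that $\epsilon$ is small and that $U$ needs $L$ pieces at a tolerance exceeding $\epsilon$ by a polylogarithmic factor. Then, for every $s$ above a constant multiple of $L^3+k$, some ambiguity set forces all $\epsilon$-accurate formulations to have size $\Omega(Ls/\log^3 s)$. If $U$ is smooth near an interior point where its Hessian has rank $\rho\ge1$, then for every $\delta>0$ and small $\epsilon$, supports with $\epsilon^{-\delta}$ inequalities already force size $\epsilon^{-\rho/2+\delta}$. Consequently, exact formulations of polynomial size exist for all these ambiguity sets if and only if $U$ is piecewise affine. No complexity assumptions are needed.

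**Keywords.** Distributionally robust optimization, expected utility, extended formulations, semidefinite programming.

## 1 Introduction

Much of the appeal of distributionally robust optimization comes from reformulations that can be passed to a conic solver. Wiesemann, Kuhn and Sim [23] derive such a reformulation for constraints of the form

$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[v(x,\tilde z)]\le w, \tag{1}$$

where $\mathcal P$ is one of their standardized ambiguity sets with nested confidence sets. Their condition (C3) requires $v$ to be a maximum of finitely many bi-affine functions, and their Theorem 1 dualizes the ambiguity set separately for each of these functions. The size of the result is therefore a product: the number of pieces times the size of the ambiguity set.

This product determines the cost of risk aversion. The safeguarding constraints of [23] use piecewise affine disutilities, and the newsvendor study there replaces an exponential disutility with 25 affine functions. An error of $\epsilon$ calls for about $\epsilon^{-1/2}$ pieces, each with its own copy of the ambiguity set.

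One might expect to do far better. Auxiliary variables allow a linear program of size $O(\log(1/\epsilon))$ to approximate a parabola on an interval [3], and a single conic-quadratic constraint represents it exactly. In classical robust optimization, applying an increasing disutility to the loss requires no further copy of the uncertainty set. We show that no comparable saving is available for (1) in general, even for the classical ambiguity sets that specify only the mean and the support [25].

We establish three results for losses $U(Xz)$ with $U$ convex, Lipschitz and not affine. All three concern the worst case over ambiguity sets with a known mean and a polytopic support.

1. For each such $U$, the product of the number of pieces and the size of the support is necessary, up to logarithmic factors in size and accuracy. This holds for small errors and for supports whose size is at least a constant times the cube of the number of pieces plus $k$.
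2. If $U$ is smooth and has a positive definite Hessian near some interior point, the exponent in the usual piece count $\epsilon^{-k/2}$ is optimal. This holds even for supports whose size is an arbitrarily small power of $1/\epsilon$.
3. Within this class of losses, piecewise affinity is necessary as well as sufficient for exact semidefinite reformulations of polynomial size.

Piecewise affine utilities are common in distributionally robust optimization, see, *e.g.*, Delage and Ye [7], Natarajan *et al.* [17] and Hsieh and Gan [11]. These works provide upper bounds. The closest negative results that we know are computational. Pardalos and Vavasis [19] and Matsui [16] show that a single square or product in the objective makes optimization over a polyhedron $\mathcal{NP}$-hard, while Vavasis [22] gives an approximation scheme for quadratic programs with few negative eigenvalues. We borrow from [16, 19] the idea of forcing digits to be integral through a square with geometrically decreasing weights.

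Lower bounds on the size of formulations originate with Yannakakis [24]. They were extended to general cones by Gouveia *et al.* [9] and to approximations by Braun *et al.* [5]. Conforti *et al.* [6] show that the number of variables in Balas' disjunctive formulation [1] has optimal order, whereas Liu [15] shows that Cartesian products can have smaller formulations than their factors combined. Kwan *et al.* [13] construct low-dimensional polytopes whose linear extension complexity is nearly their number of vertices.

For semidefinite programs, Lee *et al.* [14] turn sum-of-squares degree bounds such as Grigoriev's [10] into size bounds. Kothari and Lin [12] and Pelleriti and Pokutta [20] recently obtained exponential bounds. The rank theorems of these three papers determine exponents only up to a constant factor, which is too coarse to separate $s$ from $Ls$. Our Lemma 2 follows the method of [14] and sharpens it to lose only logarithms. We are not aware of earlier lower bounds that track the approximation complexity of a prescribed loss function.

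Section 2 defines the model and recalls the standard reformulation. Section 3 states the lower bounds, and Section 4 applies them to particular losses. Appendix A contains the proofs.

**Notation.** We write $\mathcal Q=[-1,1]^k$ and $[x]_+=\max\{x,0\}$, and $|\cdot|$ is the Euclidean norm. A *minorant* of $U$ is an affine function $\ell$ with $\ell\le U$ on $\mathcal Q$. A convex function is *piecewise affine* if it is a maximum of finitely many affine functions.

## 2 Distributionally Robust Disutility Constraints

We impose the following condition throughout.

**(U)** The function $U:\mathcal Q\to\mathbb R$ is convex, Lipschitz continuous and not affine.

A *mean-support set of size at most $s$* is an ambiguity set

$$\mathcal P=\{\mathbb P:\ \mathbb E_{\mathbb P}[\tilde z]=\mu,\ \ \mathbb P[\tilde z\in\mathcal C]=1\},$$

where $\mu\in\mathcal C\subseteq\mathbb R^P$ and $\mathcal C$ is the projection of a polytope defined by linear equations and at most $s$ linear inequalities. In the terminology of [23], it has a single polyhedral confidence set, so the nesting condition holds trivially. We study the constraint

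$$F(X):=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[U(X\tilde z)]\le w \tag{2}$$

over the decisions $\mathcal X=\{X\in\mathbb R^{k\times P}:Xz\in\mathcal Q\ \ \forall z\in\mathcal C\}$. For $k=1$ and nondecreasing $U$, this is the minimax expected utility constraint of [23, Example 5] for a linear loss.

A set $\mathcal S$ has a *formulation of size $N$* if it is the projection of a set defined by linear equations and one linear matrix inequality of order $N$. This covers linear programs with $N$ inequalities and conic-quadratic programs whose cones have total dimension $N$. We speak of an *$\epsilon$-formulation* of (2) if

$$\{(X,w):X\in\mathcal X,\ F(X)+\epsilon\le w\}\ \subseteq\ \mathcal S\ \subseteq\ \{(X,w):X\in\mathcal X,\ F(X)\le w\}.$$

Such a formulation is conservative and errs by at most $\epsilon$. It is *exact* if $\epsilon=0$. Its coefficients may depend on $U$, $\mathcal P$ and $\epsilon$ in any way.

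Let $L_U(\epsilon)$ be the least number of minorants whose maximum is at least $U-\epsilon$ on $\mathcal Q$. The approach of [23] gives the following benchmark. The estimate for $L_U$ is classical [8].

**Observation 1 (Standard Reformulation).** *For every mean-support set of size at most $s$, constraint (2) has a linear $\epsilon$-formulation of size at most $(L_U(\epsilon)+2k)(s+1)$. Moreover, $L_U(\epsilon)=O(\epsilon^{-k/2})$ as $\epsilon\to0$.*

## 3 Optimality of the Standard Reformulation

### 3.1 Generic Convex Disutilities

Our first result shows that the copies of the ambiguity set cannot be shared to any large extent, however simple $U$ may be.

**Theorem 1 (Product Bound).** *There are absolute constants $c,C>0$ such that the following holds. For every $U$ satisfying **(U)** there are $C_U,\epsilon_U>0$ such that, whenever*

$$0<\epsilon\le\epsilon_U,\qquad L=L_U\big(C_U\,\epsilon\log^{k+2}(1/\epsilon)\big),\qquad s\ge C(L^3+k),$$

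*some mean-support set of size at most $s$ forces every $\epsilon$-formulation of (2) to have size at least*

$$c\,\frac{L\,s}{\log^3 s}.$$

The proof finds $L$ points between any two of which $U$ bends noticeably. It then builds a support in which one large polytope is routed to a different block of coordinates for each point. The support is cheap to describe because it permits fractional routings. Jensen's inequality keeps the worst-case distribution away from these routings, so any formulation must account for each block separately.

For piecewise affine losses, the change of tolerance has no effect.

**Corollary 1 (Piecewise Affine Disutilities).** *Let $U$ be a maximum of $L\ge2$ affine functions, none of which is redundant on $\mathcal Q$. For every $s\ge C(L^3+k)$, some mean-support set of size at most $s$ forces every exact formulation of (2) to have size at least $cLs/\log^3s$.*

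These losses satisfy condition (C3) of [23]. On the instances of Corollary 1, the reformulation in [23, Theorem 1] is thus within a factor $O(\log^3s)$ of the smallest semidefinite formulation, apart from the constraints that define $\mathcal X$.

### 3.2 Smooth Disutilities

Theorem 1 leaves open whether small supports admit formulations of size polynomial in $s$ and $\log(1/\epsilon)$. The next result rules this out.

**Theorem 2 (Accuracy Exponent).** *Let $U$ satisfy **(U)** and be infinitely differentiable near an interior point of $\mathcal Q$ at which its Hessian has rank $\rho\ge1$. For every $\delta>0$ and all sufficiently small $\epsilon>0$, some mean-support set of size at most $\epsilon^{-\delta}$ forces every $\epsilon$-formulation of (2) to have size at least $\epsilon^{-\rho/2+\delta}$.*

For $\rho=k$, the exponent matches Observation 1. Theorem 2 also settles which disutilities admit exact reformulations of polynomial size.

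**Corollary 2 (Dichotomy).** *Let $U$ satisfy **(U)**. The following statements are equivalent.*

*(i) There is a polynomial $p$ such that (2) has an exact formulation of size at most $p(s)$ for every $s$ and every mean-support set of size at most $s$.*

*(ii) $U$ is piecewise affine.*

**Remark 1 (Scope).** The bounds concern formulations that are valid on all of $\mathcal X$, and they do not bound the running time of algorithms. Particular supports or smaller decision sets may allow smaller formulations. We do not know whether the logarithms in Theorem 1 are needed or how far the threshold $L^3$ can be lowered.

## 4 Examples

**Example 1 (Exponential Disutility).** Let $k=1$ and $U(t)=e^{t/10}$, the disutility used in [23, Section 5]. Piecewise affine approximation gives size $O(s\epsilon^{-1/2})$. By Theorem 2, no family of semidefinite formulations achieves size $O(s^A\epsilon^{-B})$ on all mean-support sets with $B<1/2$, however large $A$ is.

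**Example 2 (Second Moment).** Let $k=1$ and $U(t)=t^2$. The robust constraint $(x^\top z)^2\le w$ for all $z\in\mathcal C$ has an exact formulation of size $O(s)$. Under a known distribution, the expectation constraint is a single convex quadratic inequality. By Corollary 2, the distributionally robust constraint admits no exact formulation of polynomial size in general.

**Example 3 (Sums of Shortfalls).** The function $U(t)=\sum_{i=1}^k[t_i]_+$ has an epigraph formulation of size $2k+1$, but it has $2^k$ pieces. By Corollary 1, some supports of size at most $s=\Theta(8^k)$ require exact formulations of size $\Omega(2^ks/k^3)$.

**Remark 2 (Generic Constraint Functions).** Condition (C3b) in the electronic companion of [23] concerns the maximum of $v$ alone over a confidence set, and $v=(x^\top z)^2$ satisfies it for polytopes. The dual constraints, however, involve $v$ plus a linear function of $z$, and maximizing such a sum is $\mathcal{NP}$-hard [19]. The condition should therefore be read as including the linear term.

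## Appendix A: Proofs

Rescaling $U$ changes only constants that depend on $U$. We therefore assume that $U$ is 1-Lipschitz with respect to $\|\cdot\|_\infty$. It then has a subgradient of 1-norm at most one at every point of $\mathcal Q$. We fix such a subgradient $\nabla U(t)$ for each $t$.

**Proof of Observation 1.** Take minorants $\ell_1,\dots,\ell_L$ attaining $L=L_U(\epsilon)$, and replace $U$ with $\max_l\ell_l+\epsilon$, which lies between $U$ and $U+\epsilon$. By convexity, it suffices to consider distributions on the vertices of $\mathcal C$. By linear programming duality, the new constraint holds if and only if some $\beta$ satisfies

$$\ell_l(Xz)+\epsilon\le w+\beta^\top(z-\mu)\qquad\forall z\in\mathcal C,\ \ l=1,\dots,L.$$

The condition $X\in\mathcal X$ adds $2k$ constraints of the same type. Dualizing any one of these constraints requires $s+1$ inequalities.

For the second claim, choose a maximal set of points $t'$ whose vectors $t'+\nabla U(t')$ are pairwise more than $\sqrt\epsilon$ apart. It has $O(\epsilon^{-k/2})$ elements. Since $a^\top b\le|a+b|^2/4$, every $t\in\mathcal Q$ admits an element $t'$ with

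$$U(t)-U(t')-\nabla U(t')^\top(t-t')\le(\nabla U(t)-\nabla U(t'))^\top(t-t')\le\epsilon/4.\qquad\square$$

Both theorems rest on the next three lemmas. The first is the standard factorization argument [9, 24].

**Lemma 1.** *Let $\mathcal S$ have a formulation of size $N$, let $p_a\in\mathcal S$, and let $\phi_T$ be affine functions that are nonnegative on $\mathcal S$. Then $\phi_T(p_a)=\operatorname{tr}(A_aB_T)$ for positive semidefinite matrices $A_a,B_T$ of a common order at most $N+1$.*

*Proof.* Restrict the matrix inequality $G(\cdot)\succeq0$ to the affine hull of its feasible set and delete the common kernel. It is then strictly feasible. Conic duality gives $\phi_T=\operatorname{tr}(G(\cdot)B'_T)+b_T$ on this hull, with $B'_T\succeq0$ and $b_T\ge0$. Set $B_T=B'_T\oplus b_T$ and $A_a=G(\hat p_a)\oplus1$, where $\hat p_a$ is a feasible preimage of $p_a$. $\square$

Fix $D\ge1$ and set $h=2D+1$ and $H=h^2+1$. A *$D$-design* is a nonempty family $\mathcal T$ of $h$-subsets of a finite set $\Omega$, any two of which share at most $D$ elements. For $a\in\{-1,1\}^\Omega$ we define

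$$f_T(a)=\Big(\sum_{i\in T}a_i\Big)^2-1,$$

which is nonnegative because $h$ is odd. We use the following theorem of Grigoriev [10], see also [14, Theorem 1.12]: *on $\{-1,1\}^h$, the function $f(b)=(b_1+\dots+b_h)^2-1$ is not a sum of squares of polynomials of degree at most $D$.*

**Lemma 2.** *There are $c_D,\eta_D>0$ with the following property. Let $\mathcal T$ be a $D$-design with $M$ members, and let $\eta_T\le\eta_D$ for $T\in\mathcal T$. If $f_T(a)+\eta_T=\operatorname{tr}(A_aB_T)$ for all $a$ and $T$, with positive semidefinite matrices of order $N$, then $N\ge c_DM/\log^{D+1}(2M)$.*

*Proof.* All expectations in this proof are uniform. The cone of sums of squares of polynomials of degree at most $D$ is closed. Separation therefore yields $\Psi:\{-1,1\}^h\to[-1,1]$ and $\eta_D\in(0,1]$ such that $\mathbb E[\Psi f]\le-2\eta_D$ and $\mathbb E[\Psi g^2]\ge0$ whenever $\deg g\le D$. In particular, $0\le\mathbb E\Psi\le1$. Let $a_T$ be the restriction of $a$ to $T$, in any fixed order. Then

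$$\mathbb E_a\big[\Psi(a_T)\operatorname{tr}(A_aB_T)\big]\le-\eta_D\qquad\forall T\in\mathcal T.$$

After restricting to the range of $\sum_TB_T$ and applying a congruence, we may assume that $M^{-1}\sum_TB_T=I$. This does not increase $N$, and it gives $\operatorname{tr}A_a\le h^2$. By Markov's inequality, $\mathcal T'=\{T:\operatorname{tr}B_T\le2N\}$ has at least $M/2$ members. Define

$$\Lambda(a)=\frac1M\sum_{T\in\mathcal T'}\Psi(a_T)B_T.$$

Its eigenvalues lie in $[-1,1]$, its entries have degree at most $h$, and $\mathbb E\operatorname{tr}(\Lambda(a)A_a)\le-\eta_D/2$. Hence

$$\mathbb E[-\lambda_{\min}(\Lambda)]_+\ge\vartheta:=\eta_D/(2h^2).$$

Let $\Pi=(I-\Lambda)^n$ and $Z=\mathbb E\operatorname{tr}\Pi^2$. Jensen's inequality gives $Z\ge(1+\vartheta)^{2n}-1$. Every $x\in[-1,1]$ satisfies $(x+\vartheta/2)(1-x)^{2n}\le2(1+\vartheta/2)^{2n}$. For a suitable $n=O_D(\log 2N)$, we thus have $Z>0$ and

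$$\mathbb E\operatorname{tr}(\Lambda\Pi^2)\le-\tfrac\vartheta2Z+2N(1+\vartheta/2)^{2n}\le-\tfrac\vartheta4Z. \tag{3}$$

We now bound the same quantity from below. Expand $\Pi$ in the monomials $\prod_{i\in S}a_i$, all of which have $|S|\le hn$. For $T\in\mathcal T'$, let $\Pi_T$ collect the terms with $|S\cap T|>D$, and set

$$Y_T=\Pi_TB_T^{1/2},\qquad W_T=(\Pi-\Pi_T)B_T^{1/2}.$$

Once the coordinates outside $T$ are fixed, the entries of $W_T$ have degree at most $D$. Hence $\mathbb E[\Psi(a_T)\|W_T\|_F^2]\ge0$. Since $W_T$ and $Y_T$ involve different monomials, they are orthogonal, and $\mathbb E\|2W_T+Y_T\|_F^2\le4\,\mathbb E\operatorname{tr}(B_T\Pi^2)$. The identity

$$\operatorname{tr}(B_T\Pi^2)=\|W_T\|_F^2+\langle Y_T,2W_T+Y_T\rangle$$

and the Cauchy–Schwarz inequality then give

$$\mathbb E\operatorname{tr}(\Lambda\Pi^2)\ge-2\Big(\frac1M\sum_{T\in\mathcal T'}\mathbb E\operatorname{tr}(B_T\Pi^2)\Big)^{1/2}\Big(\frac1M\sum_{T\in\mathcal T'}\mathbb E\|Y_T\|_F^2\Big)^{1/2}.$$

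The first average is at most $Z$. Each $(D+1)$-subset of $S$ lies in at most one member of $\mathcal T$, so each monomial occurs in at most $(hn)^{D+1}$ of the $\Pi_T$. As $B_T\preceq2NI$, Parseval's identity bounds the second average by $2N(hn)^{D+1}Z/M$.

Comparison with (3) yields $N\ge\vartheta^2M/(128(hn)^{D+1})$. This proves the claim if $N\le M$, and the case $N>M$ is trivial. $\square$

Next we embed the matrix of Lemma 2 into constraint (2). An *anchor* consists of an interior point $t^\circ$ at which $U$ is differentiable, a signed coordinate vector $d$, and a number $g>0$. We write $\sigma=\nabla U(t^\circ)$. A point $t$ is *$\gamma$-admissible* if $\|t\|_\infty\le1-\gamma$ and

$$U(t-\gamma d)+\gamma\sigma^\top d\le U(t)-g\gamma. \tag{4}$$

By the subgradient inequality, (4) implies $(\nabla U(t)-\sigma)^\top d\ge g$.

**Lemma 3.** *For every anchor and every $D$ there is $\kappa\in(0,1]$ such that the following holds for $0<\gamma\le\kappa$. Let $\mathcal T$ be a $D$-design with $M$ members, and let $\mathcal R$ be a polytope defined by equations and $s_0$ inequalities. Suppose that there are affine maps*

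$$\tau:\mathcal R\to[-1+\gamma,1-\gamma]^k,\qquad y:\mathcal R\to\mathbb R,\qquad r_a:\mathcal R\to[-1,1]\quad(a\in\{-1,1\}^\Omega)$$

*and points $u_T\in\mathcal R$, $T\in\mathcal T$, with the following properties.*

**(G1)** *On $\mathcal R$, we have $y\ge U(\tau)+2\gamma[r_a]_+$ for all $a$, and $y\ge U(\tau-\gamma d)+\gamma\sigma^\top d$.*

**(G2)** *Each $\tau(u_T)$ is $\gamma$-admissible, $y(u_T)\le U(\tau(u_T))+\kappa\gamma$, and $r_a(u_T)=-f_T(a)/H$ for all $a$.*

*Then some mean-support set of size at most $2s_0+k+4$ forces the size $N$ of every $\kappa\gamma$-formulation to satisfy $N+1\ge c_DM/\log^{D+1}(2M)$. The same is true for every smaller $\kappa>0$.*

*Proof.* Append to $\mathcal R$ a coordinate that equals one, so that $\tau$, $y$ and $r_a$ extend to linear maps. As $U$ is not affine, its graph contains affinely independent points $b_0,\dots,b_{k+1}$ with $b_0=(t^\circ,U(t^\circ))$. Let $(\bar t,\bar y)$ be their centroid. We write $z=(z_1,z_2,z_3)$ with $z_1\in\mathbb R^k$ and $z_2\in\mathbb R$, and we set $\mu=(\bar t,\bar y,0)$ and

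$$\mathcal C=\operatorname{conv}\Big(\{(\tau(u),y(u),u):u\in\mathcal R\}\cup\{(b_0,-u):u\in\mathcal R\}\cup\{(b_i,0):0\le i\le k+1\}\Big).$$

This polytope is described by two copies of the cone over $\mathcal R$ and $k+2$ nonnegative weights [1]. The description uses at most $2(s_0+1)+k+2$ inequalities.

*Feasible points.* Define $X_a$ through $X_az=z_1+\gamma r_a(z_3)d$. For small $\kappa$ we have $X_a\in\mathcal X$. Let

$$\omega(\gamma)=\max_\pm\big\{U(t^\circ\pm\gamma d)-U(t^\circ)\mp\gamma\sigma^\top d\big\}\ge0,$$

which is $o(\gamma)$ by differentiability. We claim that

$$U(X_az)-\gamma r_a(z_3)\sigma^\top d\le z_2+\omega(\gamma)\qquad\forall z\in\mathcal C. \tag{5}$$

By convexity, it suffices to check the three generating sets. On the last two, (5) follows from the definition of $\omega$ and the convexity of $U$. On the first, consider the convex function $r\mapsto U(\tau+\gamma rd)-\gamma r\sigma^\top d$. By **(G1)**, it is at most $y$ at $r=-1$ and $r=0$, and hence on $[-1,0]$. At $r=r_a>0$, it is at most $U(\tau)+2\gamma r_a\le y$. This proves (5).

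Taking expectations in (5) gives $F(X_a)\le\bar y+\omega(\gamma)$. Every $\kappa\gamma$-formulation $\mathcal S$ therefore contains the points $p_a=(X_a,\ \bar y+\omega(\gamma)+\kappa\gamma)$.

*Valid inequalities.* The pairs $(\tau(u_T),y(u_T))$ lie within distance one of the graph of $U$, and $(\bar t,\bar y)$ is interior to the simplex spanned by the $b_i$. Hence there is $\theta\in(0,1/2)$, depending only on $U$ and the anchor, such that for each $T$ some $\mathbb P_T\in\mathcal P$ has the following form. It places mass $\theta$ on $(\tau(u_T),y(u_T),u_T)$, mass $\theta$ on $(b_0,-u_T)$, and the remaining mass on the points $(b_i,0)$. By the subgradient inequality, the affine function

$$\phi_T(X,w)=w-\mathbb E_{\mathbb P_T}\big[U(\tilde z_1)+\nabla U(\tilde z_1)^\top(X\tilde z-\tilde z_1)\big]$$

is nonnegative on $\mathcal S$. Using $\mathbb E_{\mathbb P_T}[\tilde z_2]=\bar y$ and **(G2)**, we obtain

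$$\phi_T(p_a)=\frac{\theta\gamma g_T}{H}f_T(a)+e_T,$$

where

$$g_T=\big(\nabla U(\tau(u_T))-\sigma\big)^\top d\ge g,\qquad e_T=\omega(\gamma)+\kappa\gamma+\theta\big[y(u_T)-U(\tau(u_T))\big]\le\omega(\gamma)+2\kappa\gamma.$$

Choose $\kappa$ so small that $H(\omega(\gamma)+2\kappa\gamma)\le\theta\gamma g\eta_D$ for all $\gamma\le\kappa$. After dividing $\phi_T$ by $\theta\gamma g_T/H$, the claim follows from Lemmas 1 and 2. $\square$

Theorem 1 also requires a geometric fact. Define

$$\operatorname{gap}(t,t')=\tfrac12U(t)+\tfrac12U(t')-U\big(\tfrac12t+\tfrac12t'\big).$$

The following argument compares volumes of sections, in the spirit of economic cap coverings [2].

**Lemma 4.** *There is a constant $C_k$, depending only on $k$, such that for $0<\Gamma\le1$ the cube $\mathcal Q$ contains at least $L_U(C_k\Gamma\log^{k+2}(2/\Gamma))$ points whose pairwise gaps are at least $\Gamma$.*

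*Proof.* Set $J=\lceil\log_2(2/\Gamma)\rceil$, $\theta=1/(10J)$ and $e=\Gamma/\theta$. For a minorant $\ell$, define the convex set $S(\ell)=\{t\in\mathcal Q:(U-\ell)(t)\le3e\}$. For $t\in\mathcal Q$ and $0\le i\le J$, let

$$V_i(t)=\sup\{\operatorname{vol}S(\ell):\ \ell\text{ a minorant with }(U-\ell)(t)\le ie/J\}.$$

The tangent at $t$ shows that $V_0(t)\ge\Gamma^k$, and clearly $V_J(t)\le2^k$. Hence some $i<J$ satisfies $V_{i+1}(t)\le2^kV_i(t)$. Choose a minorant $\ell_t$ with $(U-\ell_t)(t)\le ie/J$ such that $S_t=S(\ell_t)$ has volume at least $V_i(t)/2$. Let $c_t$ be the centroid of $S_t$, and set $p_t=(1-\theta)t+\theta c_t$.

We claim that every minorant $\ell$ with $(U-\ell)(p_t)\le2\Gamma$ satisfies

$$t\in S(\ell)\qquad\text{and}\qquad U-\ell_t\le O_k(J^{k+1}e)\ \text{ on }S(\ell). \tag{6}$$

The affine function $A=\ell_t-\ell$ is at least $-3e$ on $S_t$, which contains $t$ and $c_t$. It is at most $2\theta e$ at $p_t$. Thus

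$$A(t)\le\frac{5\theta e}{1-\theta}\le\frac eJ,\qquad A(c_t)\le32Je.$$

The first bound gives $(U-\ell)(t)\le(i+1)e/J\le e$. Hence $t\in S(\ell)$ and $\operatorname{vol}S(\ell)\le V_{i+1}(t)\le2^{k+1}\operatorname{vol}S_t$.

A nonnegative affine function on a convex body in $\mathbb R^k$ is at most $k+1$ times its value at the centroid. With $K=35(k+1)J$, we therefore have $0\le U-\ell\le A+3e\le Ke$ on $S_t$. The convex set $B=\{t'\in\mathcal Q:(U-\ell)(t')\le Ke\}$ thus contains both $S_t$ and $S(\ell)$. Convexity gives $t+(B-t)/K\subseteq S(\ell)$, so

$$\operatorname{vol}B\le2^{k+1}K^k\operatorname{vol}S_t.$$

Fix a direction, and take the largest cross-section of $S_t$ orthogonal to it. The volume of $S_t$ is at most the area of this section times the width of $S_t$. The volume of $B$ is at least that area times the width of $B$ divided by $k$, since $B$ contains a double cone over the section. In every direction, the widths of $B$ and $S_t$ thus have ratio at most $k2^{k+1}K^k$. It follows that $A$ varies by at most $k2^{k+1}K^{k+1}e$ over $B$. Since $A\ge-3e$ on $S_t$ and $U-\ell_t=(U-\ell)-A$, this proves (6).

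Now choose a maximal set $\mathcal N\subseteq\mathcal Q$ such that the points $p_t$, $t\in\mathcal N$, have pairwise gaps of at least $\Gamma$. It is finite because $U$ is Lipschitz. For any $t'\in\mathcal Q$ there is $t\in\mathcal N$ with $\operatorname{gap}(p_t,p_{t'})<\Gamma$. The tangent $\ell$ at the midpoint of $p_t$ and $p_{t'}$ is within $2\Gamma$ of $U$ at both points. Applying (6) first to $t'$ and then to $t$ gives $t'\in S(\ell)$ and $(U-\ell_t)(t')=O_k(J^{k+2}\Gamma)$. The $|\mathcal N|$ minorants $\ell_t$ therefore approximate $U$ to the required accuracy. $\square$

**Proof of Theorem 1.** As $U$ is not affine, it has interior points of differentiability $t^-$ and $t^+$ whose $i$-th partial derivatives differ for some $i$. Write these derivatives as $\bar\sigma-g$ and $\bar\sigma+g$ with $g>0$. Let $\mathbf e_i$ be the $i$-th coordinate vector, and consider the anchors $(t^-,\mathbf e_i,g)$ and $(t^+,-\mathbf e_i,g)$. Take $D=2$, so that $h=5$ and $H=26$, and choose $\kappa$ as in Lemma 3 for both anchors. Set $\gamma=\epsilon/\kappa$, which is at most $\min\{\kappa,1/10\}$ if $\epsilon_U$ is small.

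For a suitable $C_U$, Lemma 4 provides $L$ points with pairwise gaps of at least $10\gamma$. Replace each point $t$ with $t'=(1-2\gamma)t$. If $U(t'+\gamma\mathbf e_i)-U(t')\ge\gamma\bar\sigma$, then $t'+\gamma\mathbf e_i$ is $\gamma$-admissible for the first anchor. Otherwise, $t'$ is $\gamma$-admissible for the second. No point moves by more than $3\gamma$, so no gap falls by more than $6\gamma$. For one of the two anchors, we thus obtain $L'=\lceil L/2\rceil$ admissible points $t_1,\dots,t_{L'}$ with pairwise gaps of at least $4\gamma$.

If $C$ is large enough, Bertrand's postulate gives a prime $q\ge\max\{L,5\}$ with $52q^3+k+4\le s$ and $q^3=\Omega(s)$. Let $\Omega_0=\{0,\dots,4\}\times\mathbb F_q$, and let $\mathcal B$ consist of the graphs in $\Omega_0$ of the $q^3$ polynomials of degree at most two, as in [18]. The sets $\{j\}\times B$, with $j\le L'$ and $B\in\mathcal B$, form a 2-design with $M=L'q^3$ members. We write sign vectors as $a=(a^1,\dots,a^{L'})$ with $a^j\in\{-1,1\}^{\Omega_0}$.

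Let $\mathcal R$ consist of all probability vectors $\pi$ on $\mathcal B$ and entrywise nonnegative matrices $W^1,\dots,W^{L'}\in\mathbb R^{\Omega_0\times\Omega_0}$ with

$$\sum_jW^j=\sum_{B\in\mathcal B}\pi_B\mathbf 1_B\mathbf 1_B^\top.$$

This polytope has $q^3+25q^2L'\le26q^3$ inequalities. Let $\lambda_j$ be the sum of the entries of $W^j$ divided by 25, so that $\lambda$ is a probability vector. Define

$$\tau=\sum_j\lambda_jt_j,\qquad y=\sum_j\lambda_jU(t_j),\qquad r_a=\frac1{26}\Big(1-\sum_j(a^j)^\top W^ja^j\Big)\in[-1,1].$$

For $T=\{j\}\times B$, let $u_T$ be the point with $\pi_B=1$ and $W^j=\mathbf 1_B\mathbf 1_B^\top$. These points satisfy **(G2)**.

To verify **(G1)**, fix a point of $\mathcal R$, let $j^\star$ maximize $\lambda_j$, and set $\eta=1-\lambda_{j^\star}$. Since $\tau=\sum_{j,j'}\lambda_j\lambda_{j'}(t_j+t_{j'})/2$, Jensen's inequality gives

$$y-U(\tau)\ge\sum_{j,j'}\lambda_j\lambda_{j'}\operatorname{gap}(t_j,t_{j'})\ge4\gamma\Big(1-\sum_j\lambda_j^2\Big)\ge4\gamma\eta.$$

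Replacing every $a^j$ with $a^{j^\star}$ changes $\sum_j(a^j)^\top W^ja^j$ by at most $50\eta$. The resulting sum equals $\sum_B\pi_B(\mathbf 1_B^\top a^{j^\star})^2\ge1$. Hence $r_a\le2\eta$, which gives the first part of **(G1)**. The second part follows from (4) and $U(\tau-\gamma d)\le\sum_j\lambda_jU(t_j-\gamma d)$.

Lemma 3 now yields a mean-support set of size at most $s$ for which every $\epsilon$-formulation satisfies $N+1\ge c_2M/\log^3(2M)$. Since $N\ge1$, $M=\Omega(Ls)$ and $M\le s^2$, the theorem follows. $\square$

**Proof of Corollary 1.** For each piece, choose a point at which it is the only active piece. These $L$ points have positive pairwise gaps, because otherwise a piece active at a midpoint would be active at both endpoints. If a minorant is within $\epsilon$ of $U$ at two points, then their gap is at most $\epsilon$. Thus $L_U(\epsilon)=L$ for all small $\epsilon$. An exact formulation is an $\epsilon$-formulation for every $\epsilon>0$, so Theorem 1 applies. $\square$

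**Proof of Theorem 2.** Let $t_0$ be the point in the statement. Choose $E\in\mathbb R^{k\times\rho}$ such that $\varphi(x)=U(t_0+Ex)$ has Hessian $I$ at zero. Some point $t^\circ$ near $t_0$ has a gradient $\sigma\ne\nabla U(t_0)$. We can therefore choose an anchor $(t^\circ,d,g)$ such that $(\nabla U-\sigma)^\top d\ge g$ near $t_0$. All points sufficiently close to $t_0$ are then $\gamma$-admissible for all small $\gamma$.

Fix an even integer $K\ge4$, and set $m=K^2/4$ and $D=m-1$. Let $q$ be a large integer. Implied constants below may depend on $U$ and $K$, but not on $q$. For digits $\alpha_1,\dots,\alpha_m\in\{0,\dots,q-1\}^\rho$, define

$$x(\alpha)=\sum_{i=1}^m\omega_i\alpha_i,\qquad\omega_i=q^{-K}(200\rho q)^{-i}.$$

Let $p$ be the Taylor polynomial of $\varphi$ of degree $K$ at zero. Since $|x(\alpha)|=O(q^{-K})$, we have $|\varphi-p|\le e_0=O(q^{-K(K+1)})$ on the convex hull of these points.

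*The design.* For $j=1,\dots,h$, set $c_j(\alpha)=\sum_ij^{i-1}\alpha_i$. These vectors lie in a set $\mathcal A\subset\mathbb Z^\rho$ with $O(q^\rho)$ elements. A nonzero polynomial of degree less than $m$ has at most $D$ roots. Hence the sets $T(\alpha)=\{(j,c_j(\alpha)):j\le h\}$ form a $D$-design in $\{1,\dots,h\}\times\mathcal A$ with $M=q^{\rho m}$ members.

*The polytope.* As in [21], a point of $\mathcal R$ specifies a joint distribution for every set of at most $K$ digits, and these distributions agree on common digits. They define a linear functional $\hat{\mathbb E}$ on polynomials in $\alpha$ of degree at most $K$. It is a true expectation on any such polynomial that involves at most $K$ digits.

A point of $\mathcal R$ also specifies distributions $\psi_j$ on $\mathcal A$ and, for $j<j'$, couplings $\psi_{jj'}$ of $\psi_j$ and $\psi_{j'}$. These must satisfy

$$\sum_v\psi_j(v)\,v=\hat{\mathbb E}\,c_j,\qquad\sum_v\psi_j(v)\,|v|^2=\hat{\mathbb E}\,|c_j|^2. \tag{7}$$

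The only inequalities are the $O(q^{\rho K})$ sign constraints. We set $\bar x=\hat{\mathbb E}\,x$ and

$$\tau=t_0+E\bar x,\qquad y=\hat{\mathbb E}\,p(x)+e_0,\qquad r_a=\frac1H\Big(1-h-2\sum_{j<j'}\sum_{v,v'}a_{jv}a_{j'v'}\psi_{jj'}(v,v')\Big)\in[-1,1].$$

Let $u_{T(\alpha)}$ consist of the point masses determined by $\alpha$. Then $r_a(u_T)=-f_T(a)/H$ and $y(u_T)\le U(\tau(u_T))+2e_0$.

*A lower bound on $y-U(\tau)$.* Fix a point of $\mathcal R$, and set $\zeta_i=\alpha_i-\hat{\mathbb E}\alpha_i$, $V_i=\hat{\mathbb E}|\zeta_i|^2$ and $V=\sum_iV_i$. Clearly $|\zeta_i|\le\sqrt\rho\,q$. If $\alpha_i'$ is an independent copy of $\alpha_i$, integrality gives

$$\hat{\mathbb E}|\zeta_i|\le\mathbb E|\alpha_i-\alpha_i'|\le\mathbb E|\alpha_i-\alpha_i'|^2=2V_i. \tag{8}$$

Expand $p(x)$ around $\bar x$, substitute $x-\bar x=\sum_i\omega_i\zeta_i$, and apply $\hat{\mathbb E}$. The linear terms vanish. For large $q$, the Hessian of $p$ at $\bar x$ lies between $\frac23I$ and $2I$. The quadratic terms with two equal indices therefore contribute at least $\frac13\sum_i\omega_i^2V_i$.

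In every other term, let $i$ be the smallest digit index. We bound one factor $\zeta_i$ through (8) and the remaining factors by $\sqrt\rho\,q$. Since $\sum_{i'>i}\omega_{i'}\le\omega_i/(100\rho q)$, the mixed quadratic terms with smallest index $i$ have total absolute value at most $\omega_i^2V_i/25$. The terms of order $l\ge3$ with smallest index $i$ contribute

$$O(q^{l-1}\omega_i^lV_i)=O(q^{1-K}\omega_i^2V_i),$$

because $q\omega_i\le q^{-K}$. For large $q$, we conclude that

$$y-U(\tau)\ge\hat{\mathbb E}\,p(x)-p(\bar x)\ge\tfrac14\omega_m^2V. \tag{9}$$

*An upper bound on $r_a$.* Let $\alpha_i^\star$ be a most likely value of the $i$-th digit. The probability that $\alpha_i\ne\alpha_i^\star$ is at most the probability that $\alpha_i\ne\alpha'_i$, and hence at most $2V_i$. By (7),

$$\sum_v\psi_j(v)|v-c_j(\alpha^\star)|^2=\sum_{i,i'}j^{i+i'-2}\,\hat{\mathbb E}\big[(\alpha_i-\alpha_i^\star)^\top(\alpha_{i'}-\alpha_{i'}^\star)\big]=O(q^2V).$$

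As $\mathcal A\subset\mathbb Z^\rho$, each $\psi_j$ puts mass $O(q^2V)$ outside $c_j(\alpha^\star)$. Each $\psi_{jj'}$ therefore puts mass $O(q^2V)$ outside $(c_j(\alpha^\star),c_{j'}(\alpha^\star))$. For some constant $C_1>0$, it follows that

$$r_a\le-f_{T(\alpha^\star)}(a)/H+C_1q^2V\le C_1q^2V. \tag{10}$$

*Conclusion.* Set $\gamma=\omega_m^2/(8C_1q^2)$, a constant multiple of $q^{-2m-2K-2}$. The first part of **(G1)** follows from (9) and (10). For large $q$, every point of $\tau(\mathcal R)$ is $\gamma$-admissible, so the second part follows from (4) and (9). Since $K(K+1)>2m+2K+2$, we also have $2e_0\le\kappa\gamma$ and $\gamma\le\kappa$ for large $q$. Thus **(G2)** holds and Lemma 3 applies.

Given a small $\epsilon$, take the largest $q$ with $\kappa\gamma\ge\epsilon$. Then $q=\Theta(\epsilon^{-1/(2m+2K+2)})$, and every $\epsilon$-formulation is a $\kappa\gamma$-formulation. We obtain a mean-support set of size $O(q^{\rho K})$ whose $\epsilon$-formulations have size $\Omega(q^{\rho m}/\log^mq)$. As $K\to\infty$,

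$$\frac{\rho K}{2m+2K+2}\to0\qquad\text{and}\qquad\frac{\rho m}{2m+2K+2}\to\frac\rho2.$$

Choosing $K$ large in terms of $\delta$ and $\rho$ completes the proof. $\square$

**Proof of Corollary 2.** Observation 1 with $\epsilon=0$ shows that (ii) implies (i).

Now assume (i). For $\mathcal C=\{1\}$ and $\mu=1$, an exact formulation describes the epigraph of $U$. By the Tarski–Seidenberg theorem, $U$ is semialgebraic. It is therefore real analytic on each of finitely many connected open sets whose union is dense in $\mathcal Q$, see [4].

Suppose that the Hessian is nonzero at some point of these sets. For every $\delta>0$ and all small $\epsilon$, Theorem 2 then gives mean-support sets of size at most $\epsilon^{-\delta}$ whose exact formulations have size at least $\epsilon^{-1/2+\delta}$. For small $\delta$, this contradicts (i). Hence $U$ is affine on each of the open sets. By convexity and continuity, it is the maximum of these finitely many affine functions. $\square$
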